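# The Bootstrapping Cost of Precise ReLU Inference on Homomorphically Encrypted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrapping is the most expensive operation in deep learning on word-wise fully homomorphic encryption (FHE). Suppose that $\ell$ multiplicative levels are available between bootstrappings. A network with $S$ square activations then needs about $S/\ell$ bootstrapped values. Replacing each of $S$ ReLU functions by a polynomial with error $2^{-\alpha}$ raises this number to about $\alpha S/\ell$. We show that the factor $\alpha$ can be removed, in the model of real arithmetic circuits in which bootstrapping restores the level of one value.

For every sufficiently wide ReLU and max-pooling network with $L$ layers, and for $\ell\gg\log(\alpha L)$, we construct a randomized circuit with $(1+o(1))S/\ell$ bootstrappings. It uses the pre-trained parameters and attains the required precision on each input with high probability. When $\ell\ll L\le\alpha/3$, we prove a matching worst-case lower bound for all circuits, including the leading constant. In this range, precise ReLU networks and square-activation networks have the same asymptotic bootstrapping cost.

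These statements assume exact arithmetic. We also give a circuit for $O(\alpha+\ell)$-bit fixed-point arithmetic. It requires $\ell$ to be at least a constant times $\log(\alpha S/\delta)$, where $\delta$ is the failure probability. For networks with $O(S)$ intermediate values, it loses only a factor $O(\log(2+\alpha/\ell))$.

## 1 Introduction

Word-wise FHE schemes such as CKKS [2] let a server add and multiply encrypted real numbers. Each multiplication consumes a level, and a ciphertext that has run out of levels must be bootstrapped. Since bootstrapping is far slower than the other operations, the number of bootstrappings is a basic measure of the cost of privacy-preserving machine learning (PPML).

There are two established ways to handle activation functions. HE-friendly networks such as CryptoNets [3] use a low-degree activation like $x^2$. They spend one level per activation, but they must be designed and trained for this purpose. Lee et al. [1] instead keep a pre-trained network and replace its ReLU and max-pooling functions by composite polynomials with precision parameter $\alpha$. They prove that the inference error is at most $C2^{-\alpha}$, and they nearly preserve the ImageNet accuracy of ResNet-152. The price is about $\alpha$ levels per activation.

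This price may appear unavoidable, since approximating one ReLU function within $2^{-\alpha}$ requires degree $\Omega(2^\alpha)$ [4]. However, the degree bound only says that every activation depends on a long chain of multiplications. Different activations may share the bootstrappings on that chain. We therefore ask for the least number of bootstrappings over *all* circuits that approximate the network.

### 1.1 Our contributions

Let $S$ be the number of ReLU units, $L$ the number of layers, and $\ell$ the level budget. We allow the server to use randomness and to fail with a small probability $\delta$ on each input. For wide networks in the range $\log\alpha\ll\ell\ll L\le\alpha/3$, with exact arithmetic, we prove that the worst-case number of bootstrappings is

$$(1+o(1))\,\frac{S}{\ell}$$

(see Corollary 1). Thus one bootstrapped value pays for $\ell$ ReLU units, even when $\alpha$ is so much larger than $\ell$ that a single isolated ReLU needs many bootstrappings. The upper bound uses no retraining and no assumption on the input distribution, and it does not need the condition $\ell\ll L\le\alpha/3$.

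The construction has three ingredients.

1. The long computation of many signs can be routed through a few shared values. We bootstrap the product of many approximate reciprocals, and recover each of them from that product and the original inputs.
2. Almost $\ell$ of the resulting sign bits can be refreshed by one bootstrapping.
3. Given these bits, the network is a product of matrices, which has small depth.

Table 1 summarizes this result and its variants. Theorems 2–4 evaluate every linear layer only once, and they keep the same order of non-scalar multiplications as unit-by-unit replacement.

**Table 1.** Worst-case costs for networks with $O(S)$ intermediate values and average width $S/L\ge\alpha^2$, when $\ell\le\alpha$ and $\log(S/\delta)=O(\alpha)$. Here $c$ is a large constant. Arithmetic is exact unless stated otherwise.

| Method | Bootstrappings | Non-scalar mults. | Conditions |
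|---|---|---|---|
| Unit-by-unit replacement | $\Theta(\alpha S/\ell)$ | $O(\alpha S)$ | deterministic |
| Theorem 1 | $(1+o(1))S/\ell$ | polynomial | randomized, $\ell\gg\log(\alpha L)$ |
| Theorem 2 | $O(S/\ell)$ | $O(\alpha S)$ | randomized, $\ell\ge c\log\alpha$ |
| Theorem 3 | $O((S/\ell)\log\alpha)$ | $O(\alpha S)$ | deterministic, $\ell\ge c\log\alpha$ |
| Theorem 4 | $O((S/\ell)\log(2+\alpha/\ell))$ | $O(\alpha S)$ | randomized, $O(\alpha)$-bit fixed point, $\ell\ge c\log(\alpha S/\delta)$ |
| Theorem 5 (lower bound) | $(1-o(1))S/\ell$ | any number | $\ell\ll L\le\alpha/3$ |

The results are asymptotic, and we report no implementation.

### 1.2 Related works

Composite approximations of the sign function were developed in [5, 6] and applied to pre-trained networks in [1]. These works optimize the polynomial used for one unit. Bootstrapping placement [7, 8] chooses where to refresh a given circuit. As Section 5.2 explains, no combination of these two optimizations removes the factor $\alpha$.

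Functional bootstrapping evaluates a sign [9] or a ReLU function [10] inside the bootstrapping procedure, and it bootstraps at least one value per activation. To our knowledge, neither a count of $O(1/\ell)$ per precise ReLU nor a matching lower bound over all circuits was known.

The closest algorithmic idea is in the softmax algorithm of Cho et al. [11]. They separate a wide main computation from a thin auxiliary computation of a normalizing factor, whose bootstrappings are amortized. Softmax has such a shared factor by definition, whereas independent ReLU units do not. We create one using Montgomery's simultaneous inversion [12], with geometrically spaced scales as in Newman's rational approximation of $|x|$ [13].

Cleaning approximate bits in CKKS is due to Drucker et al. [14]. Bootstrapping several bits together through roots of unity appears in Bae et al. [15]. Lemma 3 is a version of that idea which carries $1-o(1)$ bits per level.

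The lower bound follows the real-algebraic method of Ben-Or [16]. It uses the sign-condition bound of Basu, Pollack and Roy [17] and the folding networks familiar from [18, 19].

## 2 Preliminaries

Logarithms are to base two. Constants in $O(\cdot)$ are absolute, and $\alpha$ and $\ell$ are positive integers. Let $\theta(y)=1$ for $y>0$ and $\theta(y)=0$ otherwise, so that $\mathrm{ReLU}(y)=\theta(y)y$.

### 2.1 Programs with a level budget

**Definition 1.** A *program* is a circuit over $\mathbb R$ in which every value has a *depth*. Inputs and constants have depth zero. There are three kinds of gates.

- An *affine gate* computes an affine combination of earlier values with constant coefficients. Its depth is the largest depth of these values.
- A *multiplication gate* multiplies two earlier values. Its depth is one more than the larger of their depths.
- A *bootstrapping gate* $\mathrm{Boot}$ copies one earlier value. Its depth is zero.

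The program has *level budget* $\ell$ if all depths are at most $\ell$. In a *randomized* program, the constants are drawn at random, independently of the input.

If a batch of inputs is packed with one input per slot, each value of the program is one ciphertext. The number of bootstrapping gates is then the number of bootstrapping calls for the batch.

Only non-scalar multiplications consume levels in this model. If affine gates also consume a level, merging consecutive affine gates turns a budget of $\ell$ into at most $2\ell+1$. The order of our bootstrapping bounds is therefore unaffected.

### 2.2 ReLU networks and their precise evaluation

A network $\mathcal F$ maps $\mathbf x_0=\mathbf x\in\mathcal X\subset\mathbb R^{n_0}$ to $\mathcal F(\mathbf x)=\mathbf x_L$ by

$$
\mathbf z_j=A_j(\mathbf x_{j-1}),\qquad \mathbf h_j=\mathrm{ReLU}(\mathbf z_j),\qquad \mathbf x_j=P_j(\mathbf x_{j-1},\mathbf h_j),\qquad 1\le j\le L. \tag{1}
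$$

Here $A_j$ and $P_j$ are affine maps known to the server, $\mathbf z_j\in\mathbb R^{S_j}$ with $S_j\ge1$, and $\mathbf x_j\in\mathbb R^{n_j}$. We write

$$S=\sum_{j=1}^L S_j,\qquad W=S+\sum_{j=1}^L n_j$$

for the numbers of ReLU units and of intermediate values.

This form includes convolutions, batch normalization at inference, average pooling and residual connections. It also includes max-pooling, since $\max(a,b)=b+\mathrm{ReLU}(a-b)$. A pooling window of $m$ values counts as $m-1$ units in $\lceil\log m\rceil$ layers.

**Definition 2.** Fix $B>0$. An *$\alpha$-run* from $\mathbf x$ is a sequence $\hat{\mathbf z}_j,\hat{\mathbf h}_j,\hat{\mathbf x}_j$, with $\hat{\mathbf x}_0=\mathbf x$, that satisfies each equation in (1) up to an error of $B2^{-\alpha}$ in every coordinate. The network is *$(B,C,\alpha)$-stable* if every $\alpha$-run from every $\mathbf x\in\mathcal X$ satisfies

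$$\|\hat{\mathbf z}_j\|_\infty\le B,\quad \|\hat{\mathbf x}_j\|_\infty\le B\quad\text{for all }j,\qquad \|\hat{\mathbf x}_L-\mathcal F(\mathbf x)\|_\infty\le C2^{-\alpha}.$$

A program *evaluates* such a network *with failure probability $\delta$* if, for each $\mathbf x\in\mathcal X$, its output is within $C2^{-\alpha}$ of $\mathcal F(\mathbf x)$ with probability at least $1-\delta$.

The numbers $B$ and $C$ play the roles of the approximation range and the error constant in [1, Theorem 4]. All maps in (1) are Lipschitz. Hence every network on a bounded set is stable for all large $\alpha$, with $B$ and $C$ independent of $\alpha$. Any initial part of an $\alpha$-run can be completed to an $\alpha$-run, so it also obeys the bound $B$.

Throughout, $0<\delta\le1/2$, and we put

$$\beta=\alpha+\lceil\log(S/\delta)\rceil+3.$$

### 2.3 Composite polynomial for the step function

We use the following known fact [5].

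**Lemma 1.** *For integers $u,q\ge1$, a program with $O(u+\log q)$ multiplications and no bootstrapping computes a polynomial $\phi:[-1,1]\to[0,1]$ such that*

$$|\phi(y)-\theta(y)|\le2^{-q}\qquad\text{for }2^{-u}\le|y|\le1.$$

Appendix A contains all proofs.

## 3 Evaluation of many ReLU functions with few bootstrappings

### 3.1 Many signs through a few shared values

Let $y_1,\dots,y_k\in[-1,1]$, and fix integers $R,w\ge1$. For $0\le r\le R$, put

$$\mu_r=2^{-rw},\qquad f_{i,r}=y_i^2+\mu_r^2.$$

We compute approximate reciprocals $u_{i,r}$ satisfying

$$\tfrac12\le u_{i,r}f_{i,r}\le1. \tag{2}$$

Start with $u_{i,0}=1/2$. For $r=1,\dots,R$, perform three steps.

1. For each $i$, set $v_i=u_{i,r-1}$. Apply the Newton step $v_i\leftarrow v_i(2-f_{i,r}v_i)$ exactly $2w+1+\lceil\log(2k)\rceil$ times.
2. Bootstrap one value: $H_r=\mathrm{Boot}(v_1v_2\cdots v_k)$.
3. For each $i$, set $u_{i,r}=H_r\prod_{i'\ne i}f_{i',r}$.

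Step 3 uses only $H_r$ and the original inputs. Thus one bootstrapping refreshes all $k$ reciprocals. Finally, we apply Lemma 1 to

$$\sigma_i=\frac1{R+1}\sum_{r=0}^R\mu_r\,y_i\,u_{i,r}. \tag{3}$$

**Lemma 2.** *Let $k,R,w,q\ge1$ be integers, and put $\omega=w+\log(kRq)$. There is a program that takes $y_1,\dots,y_k\in[-1,1]$ of depth at most $d$ and returns $k$ values in $[0,1]$. The $i$th value is within $2^{-q}$ of $\theta(y_i)$ whenever $|y_i|\ge2^{-Rw}$. The program uses $R$ bootstrappings and $O(kR\omega)$ multiplications, and all its depths are at most $d+O(\omega)$.*

The number of bootstrappings does not depend on $k$, while the depth grows only with $\log k$.

### 3.2 Many bits through one bootstrapping

The outputs of Lemma 2 are deeper than its inputs. To keep this extra depth from accumulating over the layers, we refresh the sign bits.

Split $b$ bits into $\lceil b/g\rceil$ blocks of length at most $g$, and append the guard digits $0,1$ to each block. Let $a_1,\dots,a_m$ be the resulting string, where $m=b+2\lceil b/g\rceil$. We bootstrap the number

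$$t=\sum_{j=1}^m a_j2^{-j}. \tag{4}$$

We then approximate $e^{\mathrm i\pi t}$ and square it repeatedly. The digit $a_j$ is read from the sign of $\sin(2^j\pi t)$, which the guard digits keep away from zero.

**Lemma 3.** *Let $1\le g\le b$ and $q\ge1$ be integers. There is a program that takes $b$ values, each within $2^{-4b-8}$ of a bit, and returns values within $2^{-q}$ of the same bits. It bootstraps one affine function of its inputs and then uses $O(b(g+\log q))$ multiplications. All depths after the bootstrapping are at most*

$$b+2\lceil b/g\rceil+O(g+\log(bq)).$$

**Random thresholds.** If a pre-activation is extremely close to zero, Lemma 2 need not return a value close to a bit. Such a value could corrupt the other digits in (4). We therefore compare the pre-activations with a small random threshold instead of zero. Choosing thresholds is the only use of randomness in this paper.

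## 4 Theoretical analysis of the proposed programs

In each theorem of this section, $c$ is a sufficiently large absolute constant, and $\mathcal F$ is a $(B,C,\alpha)$-stable network.

### 4.1 Exact arithmetic

Once the sign bits of layer $j$ are given, the map $\mathbf x_{j-1}\mapsto\mathbf x_j$ is affine, and its coefficients are affine functions of the bits. We can compose these maps in a balanced tree, so the vectors $\mathbf x_j$ never need bootstrapping.

**Theorem 1.** *Let $w$ be an integer with $\sqrt\ell+\log(\beta L)\le w<\ell/c$. Then a randomized program with level budget $\ell$ evaluates $\mathcal F$ with failure probability $\delta$, using at most*

$$\frac{S}{\ell-cw}+L\left(\left\lceil\frac\beta w\right\rceil+1\right)$$

*bootstrappings. Its size is polynomial in $W+n_0$, $\beta$ and $\ell$.*

The matrix products can be avoided at the cost of a constant factor. Multiplying by refreshed sign bits consumes one level per layer, so it suffices to bootstrap $\mathbf x_j$ once in every $\Theta(\ell)$ layers.

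**Theorem 2.** *Suppose that $\ell\ge c\log\beta$ and $S\ge L(\beta+\ell)$. Then a randomized program with level budget $\ell$ evaluates $\mathcal F$ with failure probability $\delta$, using $O(W/\ell)$ bootstrappings and $O(S(\beta+\ell))$ multiplications. It applies each $A_j$ and $P_j$ once.*

Omitting Lemma 3 gives a program that never fails.

**Theorem 3.** *Suppose that $\ell\ge c\log(2\alpha)$. Then a deterministic program with level budget $\ell$ evaluates $\mathcal F$ on every input, using*

$$O\!\left(\frac{W\log(\alpha\ell)}{\ell}+L\alpha\right)$$

*bootstrappings and $O(S(\alpha+\log\ell))$ multiplications. It applies each $A_j$ and $P_j$ once.*

### 4.2 Fixed-point arithmetic

CKKS behaves like fixed-point arithmetic, and the products $H_r$ have a range of many more than $\alpha$ bits. We therefore give a second sign procedure.

In a *$\nu$-noisy evaluation*, every gate adds an error of magnitude at most $\nu$. The error may depend on everything computed or drawn earlier, and each random constant is drawn when first needed. We normalize $B=1$ by dividing all vectors in (1) by $B$.

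Fix $w$, put $R=\lceil(\alpha+2)/w\rceil$, and draw $\tau$ uniformly from $[1/2,1]$. Consider a group of at most $R$ values $y_i\in[-1,1]$. The procedure runs for $2R$ steps and emits one symbol per step. The symbol $(i,\pm)$ *names* $i$ and records its sign, and the symbol $*$ magnifies the remaining values.

At a given step, let $r$ be the number of earlier symbols $*$. Let $a_i=0$ if $i$ has been named, and $a_i=1$ otherwise. Form the tests

$$\xi_{i,\pm}=\tfrac14\left(\pm a_i2^{rw}y_i-\tau2^{-w}\right). \tag{5}$$

Emit the first pair $(i,\pm)$, in a fixed order, whose test is positive. If there is none, emit $*$.

Only the symbols are bootstrapped, and they amount to $O(\log(2R))$ bits per unit in a full group. Lemma 3 packs together the symbols that different groups emit at the same step.

**Theorem 4.** *Suppose that $B=1$, $\ell\ge c\log(\alpha S/\delta)$ and $S\ge L(\alpha+\ell)$. Then a randomized program with level budget $\ell$ evaluates $\mathcal F$ with failure probability $\delta$ under every $2^{-c(\alpha+\ell)}$-noisy evaluation. It uses*

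$$O\!\left(\frac{W+S\log(2+\alpha/\ell)}{\ell}\right)$$

*bootstrappings and $O(S(\alpha+\ell))$ multiplications, and it applies each $A_j$ and $P_j$ once. Outside the failure event, all its values have magnitude at most $2^{O(\alpha+\ell)}$.*

## 5 Optimality of the number of bootstrappings

### 5.1 Lower bound for all programs

Let $\mathcal F_{n,L}$ be the network on $[0,1]^n$ whose $j$th layer applies

$$x\mapsto|x-2^{-j}|=2\,\mathrm{ReLU}(x-2^{-j})-(x-2^{-j})$$

to each coordinate. It is a residual network with $S=nL$ units, and every layer is $1$-Lipschitz. Let $\mathcal Q_{n,L}$ be the square-activation network that applies $x\mapsto2x^2-1$ to each coordinate of $[-1,1]^n$, $L$ times in succession.

**Theorem 5.** *Let $L\ge8$ and $\alpha\ge3L$. Then $\mathcal F_{n,L}$ is $(2,10L,\alpha)$-stable. A program with level budget $\ell$, of any size, needs at least*

$$\frac{n(L-5)}{\ell+1}-n$$

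*bootstrappings for any one of the following tasks:*

*(a) evaluating $\mathcal F_{n,L}$ with failure probability $1/2$;*

*(b) approximating $\mathcal Q_{n,L}$ with error less than $2^{-L}$, with probability at least $1/2$ on each input;*

*(c) deterministically returning a number with the sign of $\Phi(\mathbf x)=2^{-L-1}-\sum_i\mathcal F_{n,L}(\mathbf x)_i$, for all $\mathbf x\in[0,1]^n$ with $|\Phi(\mathbf x)|\ge2^{-L-1}$.*

Part (c) shows that for deterministic programs the bound already holds for one classification label. Combining part (a) with Theorem 1 gives the main result.

**Corollary 1.** *Let $\ell\to\infty$, with*

$$\log\alpha=o(\ell),\qquad \ell=o(L),\qquad 3L\le\alpha,\qquad n\ge\alpha^2,\qquad \log(n/\delta)=O(\alpha).$$

*Consider all stable networks with $L$ layers of $n$ units, so that $S=nL$. In exact arithmetic, the worst-case number of bootstrappings needed to evaluate such a network with level budget $\ell$ and failure probability $\delta$ is $(1+o(1))S/\ell$. The number needed for task (b) is also $(1+o(1))S/\ell$.*

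### 5.2 Comparison with unit-by-unit replacement

Replace each ReLU function of $\mathcal F_{n,L}$ by its own circuit for a polynomial with error $B2^{-\alpha}$ on $[-B,B]$. By Bernstein's theorem [4], this polynomial has degree $\Omega(2^\alpha)$. Its circuit therefore contains an input-to-output path with at least $\alpha-O(1)$ multiplications.

The whole circuit then has $n$ disjoint paths with at least $L(\alpha-O(1))$ multiplications each. At most $\ell$ multiplications lie between consecutive bootstrappings on a path. Hence every placement uses at least

$$\frac{S(\alpha-O(1))}{\ell}-n$$

bootstrappings. In the range of Corollary 1, Theorem 1 improves on every such method by a factor of at least $(1-o(1))\alpha$.

### 5.3 Discussion of performance on FHE

Theorem 4 is the version suited to CKKS. For $\ell=\Theta(\alpha)$ and $W=O(S)$, it lowers the number of bootstrappings from $\Theta(S)$ to $O(S/\alpha)$, with $O(\alpha)$-bit precision and $O(\alpha)$ multiplications per unit. The constants are not optimized, and we claim no speed-up at the values $\alpha\le14$ used in the experiments of [1]. We reduce the total number of bootstrappings, not the number of sequential rounds.

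The lower bound treats bootstrapping as an identity gate. It does not cover procedures that use modular reduction inside bootstrapping as an additional operation. It also requires $\alpha$ to grow linearly with $L$. This is the natural range for [1, Theorem 4], whose constant contains the product of the norms of the linear layers.

## 6 Conclusion

For wide networks with $\log\alpha\ll\ell\ll L\le\alpha/3$, we determined the worst-case bootstrapping cost of randomized precise ReLU inference in exact arithmetic. It is $(1+o(1))S/\ell$, the same as for square activations and a factor of $\alpha$ below unit-by-unit replacement. Under the stated conditions on the width and the level budget, deterministic evaluation and fixed-point evaluation each lose at most a logarithmic factor. Whether either loss is necessary remains open.

# Appendix

## A Proofs of theorems and lemmas

We use the standard fact that all prefix products of $k$ numbers can be computed by divide and conquer, with $O(k\log(2k))$ multiplications and additional depth $\lceil\log k\rceil$.

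### Proof of Lemma 1

The polynomial $G(y)=(3y-y^3)/2$ is odd. It maps $[0,1]$ increasingly onto itself and satisfies $G(y)\ge y$ there. For $0\le y\le1/2$ we have $G(y)\ge11y/8$. Thus $O(u)$ iterations move $[2^{-u},1]$ into $[1/2,1]$.

Moreover,

$$1-G(y)=\tfrac12(1-y)^2(2+y)\le\tfrac32(1-y)^2.$$

On $[1/2,1]$, the quantity $\frac32(1-y)$ is at most $3/4$, and each iteration reduces it to at most its square. After $O(\log(2q))$ further iterations, the distance to $1$ is at most $2^{-q}$. Take $\phi=(1+G\circ\cdots\circ G)/2$. ∎

### Proof of Lemma 2

*The invariant.* Inequality (2) holds for $r=0$ because $1\le f_{i,0}\le2$. Assume it for $r-1$. Since $2^{-2w}\le f_{i,r}/f_{i,r-1}\le1$, at the start of Step 1 we have

$$0\le1-v_if_{i,r}\le1-2^{-2w-1}.$$

Each Newton step squares $1-v_if_{i,r}$. At the end of Step 1, therefore,

$$0\le1-v_if_{i,r}\le e^{-2k}\le\frac1{2k}.$$

For every $i$, Step 3 now gives

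$$u_{i,r}f_{i,r}=\prod_{i'=1}^k v_{i'}f_{i',r}\in\left[\left(1-\tfrac1{2k}\right)^k,\,1\right]\subset\left[\tfrac12,1\right].$$

This proves (2).

*The signs.* By (2), every summand in (3) has the sign of $y_i$ and has magnitude at most $\mu_r|y_i|/(y_i^2+\mu_r^2)\le1/2$. Thus $|\sigma_i|\le1$.

Suppose that $|y_i|\ge2^{-Rw}$, and take the least $r$ with $\mu_r\le|y_i|$. Then $\mu_r\ge2^{-w}|y_i|$ and $f_{i,r}\le2y_i^2$. The $r$th summand has magnitude at least

$$\frac{\mu_r|y_i|}{4y_i^2}\ge2^{-w-2}.$$

Hence Lemma 1 applies to $\sigma_i$ with $u=w+2+\lceil\log(R+1)\rceil$.

*The cost.* The products in Step 3 are obtained from prefix and suffix products. Since $H_r$ has depth zero, $u_{i,r}$ has depth at most $d+O(\log(2k))$, independently of $r$. Steps 1 and 2 add depth $O(\omega)$, and so does the final use of Lemma 1. Each of the $R$ rounds uses one bootstrapping and $O(k\omega)$ multiplications. The final stage uses $O(k(R+\omega))$ multiplications. ∎

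### Proof of Lemma 3

Note that $m\le3b$. Let $\tilde t$ be the value of (4) computed from the approximate bits. Then $|\tilde t-t|\le2^{-4b-8}$. Since $2^{-m}\le t\le1-2^{-m}$, we have $\tilde t\in[0,1]$.

Represent complex numbers by pairs of real numbers. After bootstrapping $\tilde t$, evaluate a Taylor polynomial of $e^{\mathrm i\pi\tilde t}$ with remainder at most $2^{-4b-8}$. Degree $O(b)$ suffices, so this takes $O(b)$ multiplications and depth $O(\log(2b))$. The result $\zeta_0$ satisfies

$$|\zeta_0-e^{\mathrm i\pi t}|\le(\pi+1)2^{-4b-8}\le\varepsilon:=2^{-4b-5}.$$

Compute $\zeta_j=\zeta_{j-1}^2$ for $1\le j\le m$. Each squaring consumes one level, and

$$|\zeta_j-e^{\mathrm i\pi2^jt}|\le(1+\varepsilon)^{2^j}-1\le2^{j+1}\varepsilon\le2^{-b-4}\le2^{-g-1}. \tag{6}$$

Let $j$ be the position of an input bit, and put $r_j=\sum_{p=1}^{m-j}a_{j+p}2^{-p}$. Then

$$\sin(2^j\pi t)=(-1)^{a_j}\sin(\pi r_j).$$

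For some $1\le p\le g$, the digits $a_{j+p},a_{j+p+1}$ are the guard digits $0,1$. Hence $2^{-g-1}\le r_j\le1-2^{-g}$, and

$$\sin(\pi r_j)\ge2\min(r_j,1-r_j)\ge2^{-g}.$$

By (6), the number $-\frac12\operatorname{Im}\zeta_j$ has magnitude in $[2^{-g-2},1]$, and it is positive exactly when $a_j=1$. Applying Lemma 1 to it with $u=g+2$ returns the bit with the stated precision and cost. ∎

### Proof of Theorem 1

Let $c_1$ be a large absolute integer, and set

$$b=\ell-c_1w,\quad g=\lceil\sqrt b\rceil,\quad q=\alpha+4\ell+8,\quad R=\lceil\beta/w\rceil,\quad k=R\ell^2.$$

Take $c\ge c_1+1$, so that $b\ge2$. By the hypothesis on $w$, each of $g$, $b/g$, $\log(kRq)$, $\log(bq)$ and $\log(L+1)$ is $O(w)$. The implied constants do not depend on $c_1$.

*The program.* Suppose that $\hat{\mathbf x}_{j-1}$ has been computed. Layer $j$ is processed as follows.

1. Compute $\hat{\mathbf z}_j=A_j(\hat{\mathbf x}_{j-1})$. Draw a fresh $\rho_j$ uniformly from $[0,B2^{-\alpha-1}]$, and put $y_i=(\hat z_{j,i}-\rho_j)/(2B)$.
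2. Apply Lemma 2 to the $y_i$ in groups of at most $k$.
3. Apply Lemma 3 to the results in groups of $b$, padding the last group with zeros. Call the output vector $\mathbf s_j$.

Define

$$\hat{\mathbf h}_j=\mathbf s_j\odot\hat{\mathbf z}_j,\qquad \hat{\mathbf x}_j=P_j(\hat{\mathbf x}_{j-1},\hat{\mathbf h}_j), \tag{7}$$

where $\odot$ is the coordinatewise product. Then $(\hat{\mathbf x}_j,1)=M_j(\hat{\mathbf x}_{j-1},1)$ for a matrix $M_j$ whose entries are affine in $\mathbf s_j$. The program computes $\hat{\mathbf x}_j$ from

$$(\hat{\mathbf x}_j,1)=M_jM_{j-1}\cdots M_1(\mathbf x,1), \tag{8}$$

multiplying the factors in a balanced binary tree. Its size is polynomial, as claimed.

*Depth.* By Lemma 3, each $\mathbf s_j$ has depth at most $b+O(w)$. A matrix product consumes one level. Thus (8) shows that each $\hat{\mathbf x}_j$ has depth at most

$$b+O(w)+\lceil\log(L+1)\rceil=b+O(w).$$

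Lemma 2 adds $O(w)$. For large $c_1$, all depths are at most $b+c_1w=\ell$.

*Correctness.* Suppose that the earlier layers form the initial part of an $\alpha$-run. Then $\|\hat{\mathbf z}_j\|_\infty\le B$, so $|y_i|\le1$. Since $\rho_j$ is independent of the earlier layers, conditionally on them we have

$$\Pr\left[|y_i|<2^{-\beta}\right]\le\frac{4B2^{-\beta}}{B2^{-\alpha-1}}=2^{\alpha+3-\beta}\le\frac\delta S.$$

Suppose that this event occurs for no unit of the layer. Since $Rw\ge\beta$, Lemma 2 returns the bits $\theta(y_i)$ within $2^{-q}\le2^{-4b-8}$. Lemma 3 then gives $|s_{j,i}-\theta(y_i)|\le2^{-\alpha-1}$.

The numbers $\theta(y_i)\hat z_{j,i}$ and $\mathrm{ReLU}(\hat z_{j,i})$ differ only when $0<\hat z_{j,i}\le\rho_j$. Therefore

$$|\hat h_{j,i}-\mathrm{ReLU}(\hat z_{j,i})|\le B2^{-\alpha-1}+\rho_j\le B2^{-\alpha},$$

and the $\alpha$-run extends through layer $j$. By a union bound over the $S$ units, we obtain a full $\alpha$-run with probability at least $1-\delta$. Stability gives the required output error.

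*Bootstrappings.* Layer $j$ uses at most

$$\left\lceil\frac{S_j}b\right\rceil+R\left\lceil\frac{S_j}k\right\rceil\le S_j\left(\frac1b+\frac1{\ell^2}\right)+R+1$$

bootstrappings. Since $\frac1b+\frac1{\ell^2}\le\frac1{b-1}\le\frac1{\ell-cw}$, summing over $j$ proves the theorem. ∎

### Proof of Theorem 2

Let $c_2$ be a large absolute constant. Use Steps 1–3 of the previous proof with

$$w=b=\lfloor\ell/c_2\rfloor,\quad g=1,\quad q=\alpha+4\ell+8,\quad R=\lceil\beta/w\rceil,\quad k=R\ell.$$

If $c$ is large in terms of $c_2$, then $w\ge\log(\beta\ell)$. Hence Lemma 2 adds depth $O(w)$, and Lemma 3 works at depth $O(w)$ after its bootstrapping. We choose $c_2$ so that both quantities are at most $\ell/4$.

Compute $\hat{\mathbf x}_j$ directly from (7). Put $T=\lfloor\ell/4\rfloor$, and bootstrap all coordinates of $\hat{\mathbf x}_j$ for $j$ in one residue class modulo $T$. For the best class, this takes at most $W/T$ bootstrappings.

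If $\hat{\mathbf x}_{j-1}$ has depth $d$, then (7) has depth at most $\max(d,\ell/4)+1$. Thus every $\hat{\mathbf x}_j$ has depth at most $\ell/4+T\le\ell/2$, and the whole program respects the budget. The proof of correctness is unchanged.

The number of bootstrappings is at most

$$\frac WT+\frac Sb+\frac S\ell+L(R+1).$$

This is $O(W/\ell)$, because $R=O((\beta+\ell)/\ell)$ and $L(\beta+\ell)\le S$.

Lemma 2 uses $O(Rw)=O(\beta+\ell)$ multiplications per unit. Lemma 3 uses $O((S+Lb)w)=O(S\ell)$ in total, and (7) uses $S$. ∎

### Proof of Theorem 3

Set $w=\lceil\log(2\alpha\ell)\rceil$, $R=\lceil\alpha/w\rceil$, $k=R\ell$ and $q=\alpha$. In layer $j$, apply Lemma 2 to $\hat{\mathbf z}_j/B$ in groups of at most $k$. Use its outputs directly as $\mathbf s_j$ in (7).

If $|\hat z_{j,i}|\ge B2^{-\alpha}$, the error of the unit is at most $|\hat z_{j,i}|2^{-q}\le B2^{-\alpha}$. Otherwise it is at most $|\hat z_{j,i}|<B2^{-\alpha}$, since $s_{j,i}\in[0,1]$. By induction on $j$, the program produces an $\alpha$-run.

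All depths within one layer exceed the depth of its input by $O(w)$. For large $c$, it therefore suffices to bootstrap $\hat{\mathbf x}_j$ once in every $T$ layers, where $T\ge1$ and $T=\Omega(\ell/w)$. With the best residue class, the total number of bootstrappings is at most $W/T+S/\ell+LR$. The number of multiplications is $O(SRw)$. These are the stated bounds. ∎

### Proof of Theorem 4

Let $c_2$ and $c_3$ be large absolute integers, and set

$$w=b=\lfloor\ell/c_2\rfloor,\quad g=1,\quad q=c_3(\alpha+\ell),\quad R=\left\lceil\frac{\alpha+2}w\right\rceil,\quad \kappa=\lceil\log(2R+1)\rceil.$$

We choose $c_3$ first, then $c_2$, and then $c$. For large $c$ we have

$$w\ge\log(24\alpha\ell S/\delta). \tag{9}$$

In particular, $\kappa$ and $\log q$ are $O(w)$. Also $R\le3\alpha$ and $Rw\le\alpha+2+\ell$.

In layer $j$, first compute $\hat{\mathbf z}_j$, and then draw a fresh $\tau$. Let the $y_i$ be the coordinates of $\hat{\mathbf z}_j$ as actually computed. As long as the computation is the initial part of an $\alpha$-run, $|y_i|\le1$. Split these values into $\lceil S_j/R\rceil$ groups of size at most $R$.

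*The ideal procedure.* We first analyze the procedure of Section 4.2 on these $y_i$ with exact tests. Every unnamed index satisfies

$$|y_i|\le2^{-rw}. \tag{10}$$

This is true for $r=0$. It is preserved because $*$ is emitted only if $2^{rw}|y_i|\le\tau2^{-w}\le2^{-w}$ for every unnamed $i$.

Both tests of a named index are negative, so each index is named at most once. Hence at least $R$ of the $2R$ symbols are $*$. By (10), an index that is never named has $|y_i|\le2^{-\alpha-2}$. A named index is recorded with its true sign. Let $s_i=1$ if $(i,+)$ is emitted, and $s_i=0$ otherwise. Then

$$|s_iy_i-\mathrm{ReLU}(y_i)|\le2^{-\alpha-2}. \tag{11}$$

*Margins of the tests.* Call $\tau$ *good* if

$$\left|\,2^{(r+1)w}|y_i|-\tau\,\right|\ge2^{-w}$$

for all units $i$ of the layer and all $0\le r<2R$. Each of these conditions fails with probability at most $4\cdot2^{-w}$. Over all layers, the failure probability is at most $8RS2^{-w}$, which is at most $\delta$ by (9).

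Assume from now on that every $\tau$ is good. If $a_i=1$ and the sign in (5) agrees with that of $y_i$, goodness gives $|\xi_{i,\pm}|\ge2^{-2w-2}$. In all other cases, $\xi_{i,\pm}\le-2^{-w-3}$. Together with (10), this shows that every ideal test satisfies

$$2^{-2w-2}\le|\xi_{i,\pm}|\le\tfrac12. \tag{12}$$

*The program.* Encode each symbol by $\kappa$ binary digits. One step is implemented as follows.

1. For each earlier step $t$, the indicators $e_{t,\gamma}$ of the possible symbols $\gamma$ are available. Compute
$$a_i=1-\sum_t\left(e_{t,(i,+)}+e_{t,(i,-)}\right),\qquad 2^{rw}=\prod_t\left(1+(2^w-1)e_{t,*}\right),$$
and then compute the tests (5).
2. Apply Lemma 1 to each test with $u=2w+3$. List the results in the fixed order as $p_1,p_2,\dots$.
3. The indicator of the $m$th pair is $p_m\prod_{m'<m}(1-p_{m'})$, and the indicator of $*$ is $\prod_m(1-p_m)$. Each digit of the new symbol is a sum of some of these indicators.
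4. Pass the digits of all groups of the layer through Lemma 3, $b$ at a time.
5. Recompute the indicators of the new symbol from the refreshed digits. Each is a product of $\kappa$ digits or their complements.

All products are balanced. After the last step, compute $s_i=\sum_te_{t,(i,+)}$ and use (7). Bootstrap $\hat{\mathbf x}_j$ as in the proof of Theorem 2.

*Noise.* Let $\nu=2^{-c(\alpha+\ell)}$. Consider the circuits of Lemmas 1 and 3 with the present parameters, on inputs satisfying their hypotheses. All their exact values are bounded by an absolute constant. So is the sum of the absolute coefficients of each affine gate. Every path has $O(w)$ gates.

As long as the accumulated errors are at most one, each gate therefore multiplies the largest incoming error by $O(1)$ and adds $\nu$. By induction, noisy and exact evaluation on the same inputs differ by at most $2^{O(w)}\nu$. For large $c$, this is at most $2^{-q}$, and also $\nu\le2^{-q}$.

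We claim that every refreshed digit is within $2^{1-q}$ of the digit of the ideal procedure. Assume this for the earlier steps. Their indicators then have error $O(\kappa)2^{-q}$. The product for $2^{rw}$ has at most $2R$ factors, each of magnitude at most $2^{w+1}$. Consequently, the tests have error at most

$$2^{O(Rw)}2^{-q}\le2^{O(\alpha+\ell)}2^{-q},$$

where the implied constants do not depend on $c_2$ or $c_3$. For large $c_3$, this error is at most $2^{-2w-3}$.

By (12), each computed test has the correct sign and has magnitude in $[2^{-2w-3},1]$. Step 2 thus returns the correct bits within $2^{1-q}$. Step 3 returns the correct digits within $O(R^2)2^{-q}\le2^{-4b-8}$. Lemma 3 applies, and Step 4 returns them within $2^{1-q}$. This proves the claim, and it also shows that all values in the procedure have magnitude at most $2^{O(\alpha+\ell)}$.

The computed $s_i$ has error $O(R\kappa)2^{-q}\le2^{-\alpha-2}$. By (11), the error of each unit is at most $2^{-\alpha-1}+\nu\le2^{-\alpha}$. Each coordinate of $A_j$ and $P_j$ is one affine gate, with error at most $\nu$. Hence the computation is an $\alpha$-run. Stability bounds its remaining values and its output error.

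*Depth.* The refreshed digits, the indicators $e_{t,\gamma}$, and the values $a_i$, $2^{rw}$ and $s_i$ have depth $O(w)$, independently of the step. For large $c_2$, this is at most $\ell/4$. As in the proof of Theorem 2, the $y_i$ then have depth at most $\ell/2$. Forming the tests and performing Steps 2 and 3 add $O(w)\le\ell/2$.

*Cost.* The width hypothesis gives $LR=O(S/\ell)$. The symbols use at most

$$\sum_{j=1}^L2R\left\lceil\frac{\kappa\lceil S_j/R\rceil}b\right\rceil\le\frac{2\kappa S}b+2LR\left(\frac\kappa b+1\right)=O\!\left(\frac{\kappa S}\ell\right)$$

bootstrappings, and $\kappa=O(\log(2+\alpha/\ell))$. The vectors $\hat{\mathbf x}_j$ use $O(W/\ell)$ more.

There are at most $S/R+L=O(S/R)$ groups. Apart from Step 4, each group uses $O(Rw)$ multiplications in each of its $2R$ steps, for a total of $O(SRw)$. Step 4 uses $O(bw)$ multiplications per bootstrapping, for a total of $O(S\kappa w)=O(SRw)$. Since $Rw=O(\alpha+\ell)$, the theorem follows. ∎

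### Proof of Theorem 5

We use the following result of [17]. Let $V\subset\mathbb R^m$ be a real algebraic set of dimension $n$, defined by polynomials of degree at most $D$. Take $s$ further polynomials of degree at most $D$, and partition $V$ according to their sign vector. The total number of connected components of the parts is at most

$$\sum_{i=0}^n\binom si4^i\,D(2D-1)^{m-1}. \tag{13}$$

*Stability.* Take $B=2$. In an $\alpha$-run of $\mathcal F_{n,L}$, the errors in the three equations of (1) change the output of a layer by at most $(2+2+1)B2^{-\alpha}=10\cdot2^{-\alpha}$. The layers are $1$-Lipschitz, so the accumulated error is at most $10L2^{-\alpha}$. Since $\alpha\ge3L$, and $20L<2^L$ for $L\ge8$, we have

$$10L2^{-\alpha}<2^{-2L-1}. \tag{14}$$

All exact values lie in $[-1,1]$, so the values of the run lie in $[-2,2]$.

*The algebraic set of a program.* Fix a deterministic program with $n$ inputs and $N$ bootstrappings. Introduce variables $t_1,\dots,t_N$ for the outputs of its bootstrapping gates, in evaluation order. A value of depth $d$ is a polynomial of degree at most $2^d$ in $(\mathbf x,\mathbf t)$.

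Put $D=2^\ell$. The input of the $j$th bootstrapping is a polynomial $p_j(\mathbf x,t_1,\dots,t_{j-1})$ of degree at most $D$. The outputs $G_i(\mathbf x,\mathbf t)$ of the program also have degree at most $D$. The set

$$V=\left\{(\mathbf x,\mathbf t)\in\mathbb R^{n+N}: t_j=p_j(\mathbf x,t_1,\dots,t_{j-1})\text{ for all }j\right\}$$

is the graph of a polynomial map on $\mathbb R^n$. Thus it has dimension $n$, and its projection to $\mathbb R^n$ is a homeomorphism.

*Parts (a) and (b).* Put $M=2^L$. Each network applies one function $f:I\to J$ to every coordinate. In both cases, $I$ splits into $M$ intervals, each of which $f$ maps homeomorphically onto $J$. This follows by induction, because each layer maps both halves of its input interval homeomorphically onto its range.

We have $J=[0,2^{-L}]$ in (a) and $J=[-1,1]$ in (b). The permitted error is less than $|J|/(2M)$, by (14) in case (a) and by hypothesis in case (b).

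Divide $J$ into $M$ equal cells. Each cell midpoint has one preimage in the interior of each input interval. Let $Y$ be the set of these $M^2$ preimages. By averaging, we can fix the randomness so that the program succeeds on at least half of $Y^n$.

Consider the following $s=2n(M-1)$ polynomials on $V$:

- $x_i-a$, where $a$ ranges over the interior endpoints of the input intervals;
- $G_i-a'$, where $a'$ ranges over the interior endpoints of the cells.

At a point of $Y^n$ where the program succeeds, their signs determine the input interval of each $x_i$ and the cell of each $f(x_i)$. They therefore determine the point. Hence at least $M^{2n}/2$ sign vectors occur on $V$.

Since $s\ge n$, we have $\sum_{i\le n}\binom si4^i\le(4es/n)^n\le(8eM)^n$. Thus (13) gives

$$\tfrac12M^{2n}\le\tfrac12(8eM)^n\,2^{(\ell+1)(n+N)}.$$

Using $8e<2^5$, we obtain

$$n(L-5)\le(\ell+1)(n+N), \tag{15}$$

which is the required bound.

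*Part (c).* The function $f$ of part (a) equals $0$ at the odd multiples of $2^{-L}$ and equals $2^{-L}$ at the even multiples. Divide $[0,1]^n$ into $2^{n(L-1)}$ cubes of side $2^{1-L}$. In each cube, $\Phi=2^{-L-1}$ at the center and $\Phi\le-2^{-L-1}$ on the boundary.

The output $G$ of the program is therefore positive at each center and negative on each boundary. Hence $V\cap\{G>0\}$ has at least $2^{n(L-1)}$ connected components. By (13) with $s=1$,

$$2^{n(L-1)}\le5D(2D-1)^{n+N-1}\le4\cdot2^{(\ell+1)(n+N)}.$$

This again implies (15). ∎

### Proof of Corollary 1

The hypotheses give $\beta=O(\alpha)$. Apply Theorem 1 with $w=\lceil\sqrt\ell+\log(\beta L)\rceil$, which is $o(\ell)$. The first term of its bound is $(1+o(1))S/\ell$. The second term is $O(L\alpha/\sqrt\ell)$. Its ratio to $S/\ell$ is

$$O\!\left(\frac{\alpha\sqrt\ell}{n}\right)=O(\alpha^{-1/2})=o(1).$$

The network $\mathcal Q_{n,L}$ is computed exactly with at most $S/\ell$ bootstrappings, by refreshing every coordinate once in every $\ell$ layers.

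Finally, $\ell\to\infty$ and $\ell=o(L)$. Thus the lower bounds of Theorem 5(a) and (b) are both $(1-o(1))S/\ell$. ∎
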